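# Interior-point Methods Gather Speed: The Convergence Law of Predictor-Corrector on the Wasserstein Barycenter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior-point iteration for the Wasserstein barycenter of $N$ measures costs time linear in $N$. We ask how many iterations are needed. Suppose that the support sizes are bounded and that either the costs or the weights lie on a fixed grid. We show that, in the worst case, the Mizuno-Todd-Ye method needs $N\log(1+\sqrt{L/N})$ iterations to divide the duality gap by $e^{L}$, for every $L\ge\log N$ and up to a factor $O(\log N)$. The number of correct digits therefore grows quadratically with the iteration count long before local convergence begins. The upper bound comes from an energy estimate that holds on every central path. For general linear programs, it removes the factor $\sqrt n$ from the straight-line complexity bound on the number of path-following segments. It also lowers the bound on the total Sonnevend curvature to $O(n^2\log(n+\bar\chi_A^*))$.

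## 1 Introduction

The Wasserstein barycenter averages probability measures in a way that respects the geometry of their supports. With a pre-specified support it solves a linear program. D. Ge et al. [1] show that the Newton equations of this program can be solved in $O(Nm^3)$ flops for $N$ measures on $m$ points. They base their algorithm on the Mizuno-Todd-Ye (MTY) method [2] and point to its local quadratic convergence [3]. Their experiments show a superlinear decay of the error and an iteration count that hardly changes with $N$. This suggests a question: *which rate is guaranteed from the first iteration, uniformly over the input histograms, and how does it depend on $N$?*

Two lines of research bear on this question. The first gives upper bounds. With $n$ variables, $O(\sqrt nL)$ iterations divide the gap by $e^L$ [2]. S. Vavasis and Y. Ye [4] obtain a bound that depends only on the constraint matrix $A$. R. Monteiro and T. Tsuchiya bound the MTY iterations by $O(n^{3.5}\log(n+\bar\chi_A^*)+n^2\log L)$ [5], where $\bar\chi_A^*$ is the scaling-invariant Dikin-Stewart-Todd condition number. They also bound the curvature integral of G. Sonnevend et al. [7] by $O(n^{3.5}\log(n+\bar\chi_A^*))$ [6]. D. Dadush et al. [8] follow the whole path in $O(n^{2.5}\log n\log(n+\bar\chi_A^*))$ layered steps. X. Allamigeon et al. [9] need $O(\sqrt n\log(n/\eta)\sum_i\mathrm{SLC}_{\eta,i})$ steps, where $\mathrm{SLC}_{\eta,i}$ is the straight-line complexity of coordinate $i$. A trust-region method is compared with the best polygon in the narrow neighborhood in [10].

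The second line constructs hard instances. M. Todd and Y. Ye [11] force $\Omega(n^{1/3})$ iterations of long-step methods. A. Deza et al. [12] bend the central path with repeated constraints, and M. Mut and T. Terlaky [13] use this device to force $n^{1/2-\epsilon}$ iterations of an MTY variant. These instances are not barycenter problems.

In this paper, we answer the question in terms of the function
$$F_\Phi(L)=\Phi\log\big(1+\sqrt{L/\Phi}\big).$$
It is of order $\sqrt{\Phi L}$ for $L\le\Phi$, and of order $\Phi\log(1+L/\Phi)$ for $L\ge\Phi$.

**A global superlinear rate.** Suppose that the costs are integers at most $Q$, or that the weights are multiples of $1/Q$. The remaining data are arbitrary reals. Then the unmodified MTY method needs $O(1+F_\Phi(L))$ iterations, where $\Phi=O(n(m\log m+\log(nQ)))$. For bounded support sizes and fixed $Q$, we have $\Phi=O(N\log N)$.

**A nearly matching lower bound.** Histograms on two points can force $\Omega(F_N(L))$ iterations. Both regimes of the rate therefore occur, and the worst-case count does grow with $N$.

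**Better bounds for every linear program.** The total curvature, and the number of segments needed to follow the path in the narrow neighborhood, are both
$$O\Big(\log(n/\eta)\sum_i\mathrm{SLC}_{\eta,i}\Big)\qquad\text{and}\qquad O\big(n^2\log(n+\bar\chi_A^*)\big).$$
The analyses in [4, 5, 6, 8, 9] pay $\sqrt n$ steps for each halving of the gap on the curved parts of the path. We show that this factor can be amortized away.

The results concern the MTY method with pre-specified support. We make no claim about the Mehrotra heuristics used in the experiments of [1].

Section 2 fixes notation, and section 3 develops the energy estimate. Section 4 derives the upper bounds, and section 5 gives the hard instances. All proofs are in the appendix.

## 2 Background and Preliminaries

Products and functions of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for absolute constants.

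**The linear program.** Let $a^{(t)}\in\mathbb R^{m_t}$, $t=1,\dots,N$, be positive probability vectors, and let $D^{(t)}\in\mathbb R^{m\times m_t}$ be the matrices of squared distances. The pre-specified support problem is
$$\min\sum_{t=1}^N\langle D^{(t)},\Pi^{(t)}\rangle\quad\text{s.t.}\quad\Pi^{(t)}\mathbf 1=w,\ \ (\Pi^{(t)})^\top\mathbf 1=a^{(t)},\ \ \mathbf 1^\top w=1,\ \ \Pi^{(t)},w\ge0.\tag{1}$$
It has $n=m\sum_tm_t+m$ variables. Deleting $N$ redundant rows leaves a constraint matrix $\bar A$ of full row rank [1, Lemma 3.1].

More generally, consider $\min\{c^\top x:Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{r\times n}$ has rank $r$ and $0<r<n$. Put $W=\ker A$. The feasible dual slacks are the vectors $s\ge0$ in $c+W^\perp$. We assume that both problems are strictly feasible, as they are for (1). For a feasible pair $z=(x,s)$, let $\mu=x^\top s/n$. Let $\mathcal N(\beta)$ be the set of feasible pairs with $\|xs-\mu\mathbf 1\|\le\beta\mu$. We call $\tau=-\log\mu$ the *time* of $z$, and we parametrize the central path by $x(\tau)s(\tau)=e^{-\tau}\mathbf 1$.

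**The MTY method.** At an iterate in $\mathcal N(1/4)$, the predictor direction $(\Delta x,\Delta s)\in W\times W^\perp$ solves
$$s\Delta x+x\Delta s=-xs.\tag{2}$$
The method takes the longest step $\alpha\le1$ whose segment stays in $\mathcal N(1/2)$. This multiplies $\mu$ by $1-\alpha$. It then takes one full Newton centering step. That step preserves $\mu$, stays in $\mathcal N(1/2)$ and ends in $\mathcal N(1/4)$ [2]. We write $\mu_k$ for the value after $k$ iterations. If $\alpha=1$, an optimum has been found and all later $\mu_k$ are $0$.

**The max central path.** Let $x_i^{\mathfrak m}(g)$ be the largest value of $x_i$ over primal feasible points whose objective is within $g$ of the optimum. Define $s_i^{\mathfrak m}(g)$ in the same way for the dual. These functions are concave, nondecreasing and piecewise linear, and
$$\frac{x_i^{\mathfrak m}(ne^{-\tau})}{2n}\le x_i(\tau)\le x_i^{\mathfrak m}(ne^{-\tau}),\tag{3}$$
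with the same bounds for $s_i$ [9, Lemmas 1.2 and 1.5]. For $\eta\in(0,1]$, $\mathrm{SLC}_{\eta,i}$ is the least number of pieces of a continuous piecewise linear function between $\eta x_i^{\mathfrak m}$ and $x_i^{\mathfrak m}$.

## 3 General Framework for Counting Iterations

**Labellings.** A *labelling* cuts the time axis into finitely many intervals, separately for each coordinate $i$. Each interval is marked primal or dual and carries a number $\gamma\ge0$. On a primal interval we require
$$\log x_i(\tau_1)-\log x_i(\tau_2)\le\gamma\qquad\text{whenever }\tau_1\le\tau_2.$$
On a dual interval we require the same of $s_i$. The *cost* of the labelling is $\Phi=\sum(1+\gamma)$, summed over all intervals of all coordinates. This is a coordinatewise form of the polarization of [9]. It is used only in the analysis. For the rest of this section, fix a labelling of cost $\Phi$.

**The energy of the central path.** Let $P(\tau)$ be the orthogonal projection onto $\operatorname{diag}(x(\tau))^{-1}W$, and put $u=-(\log x)'$ and $v=-(\log s)'$. Since $x'\in W$, $s'\in W^\perp$ and $u+v=\mathbf 1$, we have
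$$u=P\mathbf 1,\qquad v=(I-P)\mathbf 1,\qquad u^\top v=0.$$
The total Sonnevend curvature is $\int_{\mathbb R}\|uv\|^{1/2}d\tau$. For $S\subseteq[n]$ with indicator vector $\mathbf 1_S$, define
$$\rho_S^2=\|u-\mathbf 1_S\|^2+32\sum_{i\in S,\,j\notin S}P_{ij}^2,\qquad\rho=\min_S\rho_S.$$
The first term is a version of the affine scaling residual of [5]. The second measures the coupling between $S$ and its complement. It takes the place of the singular values tracked in [9].

**Lemma 3.1.** $\int_{\mathbb R}\rho^2\,d\tau\le32\,\Phi$.

The reason is that $u^\top v=0$ turns the quadratic term $\|u-\mathbf 1_S\|^2$ into a sum of logarithmic derivatives, which telescope. Where $\rho$ is large, the method takes $O(\rho)$ steps per unit time while the path spends energy at rate $\rho^2$. Short steps therefore cannot persist.

**Straight parts of the path.** Where $\rho$ stays small, it decays exponentially, with constants independent of the dimension.

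**Lemma 3.2.** **a)** The function $1/(1+\rho)$ is $3$-Lipschitz. **b)** There is a nonempty union $\mathcal B$ of $O(\Phi)$ closed unit intervals such that $\rho(\tau)\le Ce^{-d(\tau)/2}$ for all $\tau\notin\mathcal B$, where $d(\tau)=\operatorname{dist}(\tau,\mathcal B)$.

**Iterates off the path.** The same quantity controls the predictor throughout the neighborhood.

**Lemma 3.3.** Let $(x,s)\in\mathcal N(1/4)$ have time $\tau$, and write its predictor direction as $(-x\tilde u,-s\tilde v)$. Then $\|\tilde u-\mathbf 1_S\|\le5\rho_S(\tau)$ for every $S$.

**Complexity analysis.** The three lemmas give the following result.

**Theorem 3.4.** Suppose that the central path has a labelling of cost $\Phi$.

**a)** From any start in $\mathcal N(1/4)$, the MTY iterates satisfy
$$\mu_k\le\mu_0\exp\Big(-\Phi\big(e^{k/(C\Phi)}-1\big)^2\Big).$$
In particular, at most $1+CF_\Phi(L)$ iterations divide the gap by $e^L$.

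**b)** The total Sonnevend curvature is $O(\Phi)$.

**c)** For every $\epsilon>0$, every point of $\mathcal N(1/4)$ is joined to a point with $\mu\le\epsilon$ by a polygon in $\mathcal N(1/2)$ with $O(\Phi)$ segments.

## 4 Upper Bounds for Barycenters and General Linear Programs

**Cheap labellings.** The max central path supplies labellings in three ways. Part b) below adapts the polarized decomposition of [9], and part c) uses the circuit covering idea of [14].

**Lemma 4.1.** A labelling of each of the following costs exists.

**a)** $O(n\log(n\Gamma))$, if the nonzero coordinates of all primal vertices, or of all dual slack vertices, lie in one interval $[\sigma,\Gamma\sigma]$.

**b)** $O(\log(n/\eta)\sum_i\mathrm{SLC}_{\eta,i})$, for any $\eta\in(0,1]$.

**c)** $O(n\min\{r,n-r\}\log(n+\bar\chi_A^*))$.

Together with Theorem 3.4, parts b) and c) prove the general bounds stated in the introduction.

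**The barycenter matrix.** T. Lin et al. [15] show that the barycenter constraints are not totally unimodular in general. Hadamard's inequality only gives $\log\Gamma=O(N)$ for bounded supports, which would make $\Phi$ quadratic in $N$. The block structure gives a bound independent of $N$. A related phenomenon is known for test sets of two-stage integer programs [16].

**Lemma 4.2.** Every square submatrix of $\bar A$ has determinant at most $m^{m/2}$ in absolute value.

**Theorem 4.3.** Suppose that all entries of the $D^{(t)}$ are integers in $[0,Q]$, or that all entries of the $a^{(t)}$ are multiples of $1/Q$, for an integer $Q\ge1$. Then Theorem 3.4 holds for (1) with
$$\Phi=O\big(n(m\log m+\log(nQ))\big).$$
Without either assumption, it holds with $\Phi=O(nr(m\log m+\log n))$.

The first assumption covers arbitrary positive histograms on a pixel grid. The second covers empirical measures of equal size on arbitrary point clouds. In both cases the guaranteed number of correct digits grows like $k^2/\Phi$ until $k\approx\Phi$, and then doubles every $O(\Phi)$ iterations. This improves on $O(\sqrt nL)$ once $L$ exceeds a constant times $m\log m+\log(nQ)$.

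## 5 Worst-case Instances

Let all measures and the barycenter be supported on $\{0,1\}$. Then $n=4N+2$ and the costs are $0$ or $1$. If $a_t$ is the mass of measure $t$ at the point $1$, problem (1) asks for a median of $a_1,\dots,a_N$. Given $N$ and $L$, put
$$\nu=\big\lfloor10^{-3}\min\{\sqrt{NL},N\}\big\rfloor,\qquad\ell=\frac L{4\nu},\qquad b_j=\frac{e^{-j\ell}}{1600}.$$
The instance has three groups of measures:

- $H=\lceil(N+\nu)/2\rceil$ *background* measures with $a_t=1/2$;
- $\nu$ *gates* with $a_t=1/2+b_j$, for $j=1,\dots,\nu$;
- $N-H-\nu$ *far* measures with $a_t=3/4$.

As in [12], repetition moves the central path. Here it pushes the barycenter away from the median, so the path has to turn at every gate on its way back.

**Theorem 5.1.** Let $N$ exceed an absolute constant and let $L\ge\log N$. On the instance above, the following hold.

**a)** Any feasible polygon from $\mu\ge1$ to $\mu\le e^{-L}$ on which $\mu/2\le x_is_i\le2\mu$ for all $i$ has $\Omega(\min\{\sqrt{NL},N\})$ segments.

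**b)** From any start in $\mathcal N(1/4)$ with $\mu_0\ge1$, the MTY method needs $\Omega(F_N(L))$ iterations to reach $\mu\le e^{-L}$.

Theorems 4.3 and 5.1 answer our question. For a fixed bound (at least $2$) on the support sizes and fixed $Q$, the worst-case iteration count lies between $\Omega(F_N(L))$ and $O(F_{N\log N}(L))$. The ratio of the two bounds is $O(\log N)$, and it is $O(\sqrt{\log N})$ when $L\le N$. We leave open this logarithmic factor and the sharp dependence on $m$.

## A Proof of Lemma 3.1

Let $U=\operatorname{diag}(u)$. For fixed $h\in W$, the vector $y=h/x(\tau)$ satisfies $Py=y$ and $y'=Uy$. Differentiating the first identity gives $P'P=(I-P)UP$. Since $P'=P'P+PP'$, we obtain the known equation [7, 17]
$$P'=UP+PU-2PUP.\tag{4}$$

Fix $S$, and put $\zeta=u-\mathbf 1_S$ and $J=\operatorname{diag}(2\mathbf 1_S-\mathbf 1)$. Checking $i\in S$ and $i\notin S$ separately gives
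$$uv=-J\zeta-\zeta^2.\tag{5}$$
The entries of $uv$ sum to zero, so
$$\|\zeta\|^2=\sum_{i\notin S}u_i+\sum_{i\in S}v_i=-\sum_{i\notin S}(\log x_i)'-\sum_{i\in S}(\log s_i)'.\tag{6}$$

Next, (4) and $P_{ii}=\sum_jP_{ij}^2$ give $P_{ii}'=2\sum_jP_{ij}^2(u_i-u_j)$. When we sum over $i\in S$, the terms with $j\in S$ cancel. Hence
$$\sum_{i\in S}P_{ii}'=\sum_{i\in S,\,j\notin S}2P_{ij}^2(1+\zeta_i-\zeta_j)\ \ge\sum_{i\in S,\,j\notin S}P_{ij}^2-\frac12\|\zeta\|^2.\tag{7}$$
The inequality uses $2(1+\zeta_i-\zeta_j)\ge1-(\zeta_i-\zeta_j)^2\ge1-2\zeta_i^2-2\zeta_j^2$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})\le1/4$.

Now let $S=S(\tau)$ be the set of coordinates whose current interval is dual. Integrate over any bounded time window, one coordinate and one interval at a time. By (6), $\int\|\zeta\|^2\le\sum\gamma$. Since $0\le P_{ii}\le1$, the left side of (7) integrates to at most the number $p$ of intervals. Thus
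$$\int\rho^2\le\int\rho_{S(\tau)}^2\le32p+17\sum\gamma\le32\Phi.$$
Letting the window grow completes the proof. ∎

## B Proof of Lemma 3.2

Fix $S$ and keep the notation of Appendix A. Put
$$R=2P-I,\qquad K=JR-RJ,\qquad T=\tfrac12(JR+RJ),\qquad Z=\operatorname{diag}(\zeta).$$
We have $K_{ij}=\pm4P_{ij}$ if exactly one of $i,j$ is in $S$, and $K_{ij}=0$ otherwise. So the $n\times(n+1)$ matrix $Y=[\zeta\ \ K]$ has $\|Y\|_F=\rho_S$. The orthogonal matrices $JR$ and $RJ$ are inverse to each other. Therefore $T$ is symmetric, $\|T\|\le1$, and
$$T^2=I+\tfrac14K^2\succeq(1-\rho_S^2/4)I,\qquad KJR+RJK=(JR)^2-(RJ)^2=2TK.$$

By (4), $(I-P)u=0$ and (5),
$$\zeta'=P'\mathbf 1=(I-P)u^2+P(uv)=R(uv)=-T\zeta+\tfrac12K\zeta-R\zeta^2.$$
By (4) and $U=(I+J)/2+Z$,
$$R'=U-RUR=\tfrac12(J-RJR)+Z-RZR.$$
Taking the commutator with $J$, which commutes with $Z$, gives
$$K'=-\tfrac12(KJR+RJK)-KZR-RZK=-TK-KZR-RZK.$$
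Also $J-RJR=KR$. Together these yield
$$Y'=-TY+E,\qquad\|E\|_F\le3\rho_S^2,\qquad\|T'\|\le\|R'\|\le3\rho_S.\tag{8}$$

**a)** By (8), $|\rho_S'|\le\rho_S+3\rho_S^2$ almost everywhere. So each $1/(1+\rho_S)$ is $3$-Lipschitz, and so is their maximum $1/(1+\rho)$.

**b)** Let $\mathcal B$ be the union of $[0,1]$ and all intervals $[j,j+1]$, $j\in\mathbb Z$, that contain a point with $\rho>1/10$. By a), each interval of the second kind has a subinterval of length $1/100$ on which $\rho\ge1/20$. By Lemma 3.1, there are $O(\Phi)$ of them.

Let $\tau\notin\mathcal B$ and $d=d(\tau)$. On $[\tau-d,\tau+d]$ we have $\rho\le1/10$, so we may assume $d\ge1$. On this interval the minimizing $\mathbf 1_S$ is within $1/10$ of $u$. By continuity, $S$ is constant there. The function $\psi=-\langle Y,TY\rangle$ satisfies $|\psi|\le\rho^2$, and (8) gives
$$\psi'=2\|TY\|_F^2-2\langle E,TY\rangle-\langle Y,T'Y\rangle\ge\rho^2\big(2-\tfrac12\rho^2-9\rho\big)\ge\rho^2.$$
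For $0\le y\le d$, put $G(y)=\int_{\tau-y}^{\tau+y}\rho^2$. Then
$$G(y)\le\psi(\tau+y)-\psi(\tau-y)\le\rho(\tau+y)^2+\rho(\tau-y)^2=G'(y)\le\tfrac1{50}.$$
Hence $G(1)\le e^{1-d}G(d)\le e^{1-d}$. Finally, $|\rho'|\le2\rho$ on this interval, so $\rho(\tau)^2\le CG(1)$. ∎

## C Proof of Lemma 3.3

Put $p=x/x(\tau)$, $q=s/s(\tau)$ and $\omega=pq=xs/\mu$. The vectors $p-\mathbf 1$ and $p\tilde u$ lie in the range of $P$. The vectors $q-\mathbf 1$ and $q\tilde v$ lie in its kernel.

We first check the standard proximity bound. Summing the entries of the identity
$$(p-1)(q-1)=(\sqrt\omega-1)^2-(\sqrt p-\sqrt q)^2$$
gives $\|\sqrt p-\sqrt q\|=\|\sqrt\omega-\mathbf 1\|\le0.14$. Since $|\sqrt p-\sqrt q|\ge\frac12\omega^{1/4}|\log(p/q)|$, we get $\|\log(p/q)\|\le1/3$. Also $\|\log\omega\|\le1/3$. Hence $\|\log p\|,\|\log q\|\le1/3$, and so $\|p-\mathbf 1\|,\|q-\mathbf 1\|\le1/2$.

Let $e_1=(I-P)(p\mathbf 1_S)$ and $e_2=P(q\mathbf 1_{S^c})$. The decomposition $\zeta=P\mathbf 1_{S^c}-(I-P)\mathbf 1_S$ is orthogonal, so both of its terms have norm at most $\|\zeta\|$. With $I_S=\operatorname{diag}(\mathbf 1_S)$, we have $(I-P)I_SP=(I-P)K/4$. Writing $p=\mathbf 1+P(p-\mathbf 1)$ then gives $\|e_1\|\le\|\zeta\|+\|K\|/8$. The same argument gives this bound for $\|e_2\|$.

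By (2), $\tilde\zeta:=\tilde u-\mathbf 1_S=\mathbf 1_{S^c}-\tilde v$. Thus $(I-P)(p\tilde\zeta)=-e_1$ and $P(q\tilde\zeta)=e_2$. Consequently
$$\tfrac34\|\tilde\zeta\|^2\le\langle p\tilde\zeta,q\tilde\zeta\rangle=\langle p\tilde\zeta,e_2\rangle-\langle e_1,q\tilde\zeta\rangle\le\tfrac32\|\tilde\zeta\|(\|e_1\|+\|e_2\|).$$
Therefore $\|\tilde\zeta\|\le4\|\zeta\|+\|K\|/2\le5\rho_S$. ∎

## D Proof of Theorem 3.4

We begin with b), because its estimate is used in the other two parts.

**b)** On $\mathcal B$, use $\rho+\sqrt\rho\le2(1+\rho^2)$ and Lemma 3.1. The complement of $\mathcal B$ has $O(\Phi)$ components, and by Lemma 3.2 b) each contributes $O(1)$. Hence
$$\int_{\mathbb R}(\rho+\sqrt\rho)\,d\tau=O(\Phi).\tag{9}$$
By (5), $\|uv\|^{1/2}\le\sqrt\rho+\rho$, which proves b).

**a)** We may assume $\mu_k>0$. Consider an iteration that starts at time $\tau$ and advances time by $h=-\log(1-\alpha)$. At the end of the predictor step, the normalized products $xs/\mu$ equal
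$$\omega+\frac{\alpha^2}{1-\alpha}\,\omega\tilde u\tilde v,\qquad\text{where}\quad\frac{\alpha^2}{1-\alpha}=4\sinh^2(h/2).$$
This vector is at distance $1/2$ from $\mathbf 1$, while $\|\omega-\mathbf 1\|\le1/4$. Lemma 3.3 and the analogue of (5) give $\|\tilde u\tilde v\|\le5\rho+25\rho^2$. Hence $\sinh^2(h/2)\,(\rho+\rho^2)\ge1/C$.

It follows that $h=\Omega(1/(1+\rho))$. For $\tau\notin\mathcal B$, Lemma 3.2 b) also gives $h\ge d/2-C$. So there is an absolute constant $c_0\in(0,1/6]$ with
$$h\ge c_0\,\frac{1+d(\tau)}{1+\rho(\tau)}.\tag{10}$$

Let $\varphi=\rho+1/(1+d)$. We claim that $\int_\tau^{\tau+h}\varphi=\Omega(1)$.

- If $\rho(\tau)\ge1$, Lemma 3.2 a) shows that $\rho\ge(1+\rho(\tau))/6$ for the next $c_0/(1+\rho(\tau))$ units of time. So $\int_\tau^{\tau+h}\rho\ge c_0/6$.
- If $\rho(\tau)<1$, then (10) and the $1$-Lipschitz property of $d$ give $\int_\tau^{\tau+h}1/(1+d)\ge\log(1+c_0/2)$.

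Thus $k\le C\int_{\mathcal I}\varphi$, where $\mathcal I$ is the time interval traversed. Let $L=\log(\mu_0/\mu_k)$ be its length.

If $L\le\Phi$, the Cauchy-Schwarz inequality and Lemma 3.1 give
$$\int_{\mathcal I}\varphi\le\sqrt{32\Phi L}+L=O(F_\Phi(L)).$$

If $L\ge\Phi$, the term $\rho$ contributes $O(\Phi)$ by (9). The term $1/(1+d)$ contributes $O(\Phi)$ on $\mathcal B$, and at most $2\log(1+y)$ on a component of $\mathcal I\setminus\mathcal B$ of length $y$. There are $O(\Phi)$ such components, of total length at most $L$. By concavity,
$$\int_{\mathcal I}\varphi=O(\Phi\log(1+L/\Phi))=O(F_\Phi(L)).$$

In both cases $k\le CF_\Phi(L)$. Solving for $L$ gives a).

**c)** Let $d_0$ be a large absolute constant. At a point $(x,s)\in\mathcal N(1/4)$ of time $\tau$, take an MTY iteration if $d(\tau)\le d_0$. By the two cases above, the integral of $\rho+\mathbf 1_{\{d\le d_0+1\}}$ over such an iteration is $\Omega(1)$. Its integral over $\mathbb R$ is $O(\Phi)$, so there are $O(\Phi)$ such iterations.

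If $d(\tau)>d_0$, let $\bar\tau$ be the first later time with $d=d_0$, or the target time if that comes earlier. Keep $\omega=xs/\mu$ fixed. Consider the weighted central path whose products at time $\sigma$ are $e^{-\sigma}\omega$, and let $(\bar x,\bar s)$ be its point at time $\bar\tau$. This path lies in $\mathcal N(1/4)$, and its tangent is the predictor direction.

The minimizing set $S$ is constant on $[\tau,\bar\tau]$. Put $y_i=\log(\bar x_i/x_i)$ for $i\notin S$, and $y_i=\log(\bar s_i/s_i)$ for $i\in S$. By Lemmas 3.3 and 3.2 b),
$$\|y\|\le5\int_\tau^{\bar\tau}\rho\le Ce^{-d_0/2}\le\tfrac1{20}.$$
For each $i$, the other of the two ratios equals $e^{\tau-\bar\tau-y_i}\in(0,2)$. Hence
$$\|(\bar x-x)(\bar s-s)\|\le\tfrac54\mu\cdot2\|y\|\le\mu/8.$$
At parameter $\theta\in[0,1]$ on the chord from $(x,s)$ to $(\bar x,\bar s)$, the products are
$$\mu_\theta\,\omega-\theta(1-\theta)(\bar x-x)(\bar s-s),\qquad\mu_\theta=(1-\theta)\mu+\theta e^{-\bar\tau}.$$
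Since $\mu_\theta\ge(1-\theta)\mu$, the chord lies in $\mathcal N(1/2)$, and we take it as the next segment. We use at most one chord for each of the $O(\Phi)$ components of $\{d>d_0\}$. ∎

## E Proof of Lemma 4.1

Call a positive function $f$ *$(p,\Lambda)$-simple* if $(0,\infty)$ splits into at most $p$ intervals, on each of which $f(g)$ or $f(g)/g$ varies by a factor of at most $\Lambda$. Suppose that $x_i^{\mathfrak m}$ or $s_i^{\mathfrak m}$ is $(p,\Lambda)$-simple. By (3) and $x_is_i=e^{-\tau}$, coordinate $i$ can then be labelled at cost at most $p(1+\log(2n\Lambda))$. We argue for $f=x_i^{\mathfrak m}$. The dual case is symmetric.

**a)** Map the feasible polyhedron to the plane by $x\mapsto(\text{objective gap},x_i)$. The region under the graph of $f$ is this image plus $\mathbb R_+\times\mathbb R_-$. Its extreme points are images of vertices. So $f(0)$ and the values of $f$ at its breakpoints lie in $\{0\}\cup[\sigma,\Gamma\sigma]$.

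On $\{f<\sigma\}$, the ratio $f(g)/g$ is therefore constant. On $\{f>2\Gamma\sigma\}$ we have $f=\alpha+\beta g$ with $0\le\alpha\le\Gamma\sigma$, so $f(g)/g\in[\beta,2\beta]$. In between, $f$ varies by a factor of at most $2\Gamma$. Hence $f$ is $(3,2\Gamma)$-simple.

**b)** Take a piecewise linear function between $\eta f$ and $f$. Replace each bounded piece by the chord of $f$ over the same interval. Replace the unbounded piece by the ray that starts on the graph of $f$ and has the final slope of $f$. Each new piece still lies between $\eta f$ and $f$, and has the form $\alpha+\beta g$ with $\alpha,\beta\ge0$. Cutting it where $\alpha=\beta g$ shows that $f$ is $(2\,\mathrm{SLC}_{\eta,i},2/\eta)$-simple.

**c)** An *elementary vector* of a subspace is a nonzero vector of minimal support. Let $\kappa$ be the largest ratio $|h_j/h_l|$ of nonzero entries of an elementary vector of $W$ or $W^\perp$. Then $\kappa\le\bar\chi_A$ [8].

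Let $x^*$ be an optimal vertex. Consider the elementary vectors $h\in W$ with $h_i=1$ for which $\alpha_h=\sup\{\alpha:x^*+\alpha h\ge0\}$ is positive. By optimality, $c^\top h\ge0$. With the convention $g/0=\infty$, put
$$f_0(g)=\max\Big\{x_i^*,\ \max_h\min\{\alpha_h,\ g/c^\top h\}\Big\}.$$
Clearly $f_0\le f$. Conversely, if $x$ is feasible with gap at most $g$, then $x-x^*$ is a sum of at most $n$ elementary vectors that agree with it in sign. Each summand is a feasible displacement from $x^*$, so its cost lies in $[0,g]$. Hence $f\le(n+1)f_0$.

Every finite $\alpha_h$ is within a factor $\kappa$ of one of the at most $r$ positive coordinates of $x^*$. Replace it by that coordinate. The resulting function is within a factor $\kappa$ of $f_0$. It is continuous and nondecreasing, and each of its pieces is constant or proportional to $g$. It has at most $r+1$ constant pieces, and adjacent proportional pieces merge by continuity. So $f$ is $(2r+3,(n+1)\kappa^2)$-simple.

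The dual argument gives $n-r$ in place of $r$. Rescaling the columns of $A$ preserves all labellings, so $\bar\chi_A$ may be replaced by its infimum $\bar\chi_A^*$ over rescalings. ∎

## F Proof of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** The rows of measure $t$ involve only $\Pi^{(t)}$ and $w$. On these columns they form a matrix $M_t$ that consists of rows of a bipartite incidence matrix, together with columns that are zero or negative unit vectors. So $M_t$ is totally unimodular.

Let $B$ be a nonsingular square submatrix of $\bar A$ that uses $k\le m$ columns of $w$. Its columns from $\Pi^{(t)}$ are independent and vanish outside the rows of measure $t$. Among those rows of $B$, choose a subset that forms a nonsingular square block $B_t$ with these columns. Then $\det B_t=\pm1$, where an empty block has determinant $1$.

Eliminating $\operatorname{diag}(B_1,\dots,B_N)$ leaves a $k\times k$ Schur complement with the same absolute determinant as $B$. Each of its entries either comes unchanged from the row $\mathbf 1^\top w=1$, or is, up to sign, a minor of some $M_t$ divided by $\det B_t$. All entries therefore lie in $\{0,\pm1\}$. Hadamard's inequality gives $|\det B|\le m^{m/2}$. ∎

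**Proof of Theorem 4.3.** Put $\Delta=m^{m/2}$. For each basis matrix $B$, Cramer's rule bounds the entries of $B^{-1}\bar A$ by $\Delta$.

If the costs are integers in $[0,Q]$, the basic slacks $c_i-c_B^\top B^{-1}\bar A_i$ are multiples of $1/\det B$. At a dual vertex, the nonzero ones therefore lie in $[1/\Delta,nQ\Delta]$. If the weights are multiples of $1/Q$, the nonzero coordinates of a primal vertex lie in $[1/(Q\Delta),1]$. In both cases Lemma 4.1 a) applies with $\Gamma=nQm^m$.

For arbitrary data, $\bar\chi_{\bar A}=\max_B\|B^{-1}\bar A\|\le n\Delta$ by [8, Proposition 2.1], and Lemma 4.1 c) applies. ∎

## G Proof of Theorem 5.1

Write the mass of the barycenter at the point $1$ as $w_1=1/2+\xi$. For a given measure, let $\pi_{ij}$ be the mass coupling barycenter point $i$ with point $j$, and let $s_{ij}$ be its slack. Put $p=\pi_{10}$ and $q=\pi_{01}$. The cost of this plan is $p+q$, and $p-q=w_1-a_t$.

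Let $\bar\mu=\nu/(8n)$. For large $N$ we have $n\le5N$ and $e^{-L}<\bar\mu\le1/32$.

**Position of the barycenter.** We claim that every feasible pair with $0<\mu\le\bar\mu$ and $\mu/2\le x_is_i\le2\mu$ satisfies
$$\min\{p,q\}\le2\mu\ \text{ for each measure},\qquad\frac{N\mu}{40\nu}\le\xi\le\frac{5N\mu}{\nu}.\tag{11}$$
We use the identity $s^\top h=c^\top h$ for $h\in W$. Raising $p,q$ and lowering $\pi_{00},\pi_{11}$ by one unit gives $s_{10}+s_{01}-s_{00}-s_{11}=2$. So $\max\{s_{10},s_{01}\}\ge1$, which proves the first bound.

The function $\sum_t|w_1-a_t|$ has slope $-N$ to the left of $1/2$ and slope at least $2H-N\ge\nu$ to the right. The duality gap is $n\mu$, so $\nu|\xi|\le n\mu$. This gives the upper bound on $\xi$, which also holds when $\mu=0$. It gives $|\xi|\le1/8$ as well.

It follows that $w_0\ge1/8$, that $\pi_{00}=1-\max\{w_1,a_t\}-\min\{p,q\}\ge1/8$ for each measure, and that $q\ge1/8$ for each far measure. The slacks of these variables are at most $16\mu$.

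Now take the direction $h\in W$ that moves one unit from $w_0$ to $w_1$. In background measures and gates it raises $p$ and lowers $\pi_{00}$. In far measures it raises $\pi_{11}$ and lowers $q$. Its cost is $2(H+\nu)-N\le4\nu$. Dropping nonnegative terms from $s^\top h$ gives
$$\sum_{\text{background}}s_{10}\le4\nu+16(N+1)\mu\le5\nu.$$
In a background measure, $p\le\xi_++2\mu$, where $\xi_+=\max\{\xi,0\}$. So $s_{10}\ge\mu/(2(\xi_++2\mu))$. Since $H\ge N/2$, we get $\xi_++2\mu\ge N\mu/(20\nu)$. As $\nu\le N/1000$, this proves (11).

**a)** The polygon has a subarc from $\mu=\bar\mu$ to $\mu=e^{-L}$ on which $0<\mu\le\bar\mu$. By (11), $\xi\ge1/1600>b_1$ at its start. At its end,
$$\xi\le5Ne^{-L}/\nu\le Ce^{-L/2}<b_\nu,$$
because $\nu=\Omega(\sqrt N)$, $L\ge\log N$ and $N$ is large. So for each $j$, the subarc contains a point with $\xi=b_j$.

At that point gate $j$ has $p=q$, and (11) gives
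$$p+q\le4\mu\le\delta b_j,\qquad\delta=160\nu/N.$$
The function $p+q$ is affine on the segment through this point, so it is at most $\delta b_j$ at one endpoint $z_j$. Since $p+q\ge|\xi-b_j|$ at every feasible point,
$$|\xi(z_j)-b_j|\le\delta b_j.\tag{12}$$
The choice of $\nu$ gives $\delta\le\min\{\ell,1\}/4$, and hence $(1+\delta)e^{-\ell}<1-\delta$. The windows in (12) are therefore disjoint, and the polygon has at least $\nu$ vertices.

**b)** The MTY trajectory satisfies the condition in a) and has two segments per iteration. This settles the case $L\le N$.

Let $L\ge N$. Then $1000\le N/\nu\le2000$, so $\ell\ge250L/N$, and (11) gives $25\mu\le\xi\le10^4\mu$. Since $\mu$ is nonincreasing along the trajectory, all but at most one of the vertices $z_j$ have $\mu\le\bar\mu$. For these vertices, (12) gives
$$\log20\le\log\big(b_j/\mu(z_j)\big)\le10.\tag{13}$$

Consider any iterate with $0<\mu\le\min\{\bar\mu,b_j/20\}$, and mark the end of its predictor step by $+$. In gate $j$,
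$$q\le(b_j-\xi)_++2\mu\le b_j-18\mu.$$
Suppose that $\mu^+\le10^{-4}\mu$. Then $\xi^+\le\mu$, so $q^+\ge b_j-\mu$ and $q^+/q\ge1+17\mu/b_j$. On the other hand, (2) gives
$$\frac{q^+}{q}+\frac{s_{01}^+}{s_{01}}=2-\alpha=1+\frac{\mu^+}{\mu}.$$
Since $s_{01}^+\ge0$, we get $\mu^+/\mu\ge17\mu/b_j$. In every case, therefore,
$$\mu^+/\mu\ge\min\{10^{-4},\mu/b_j\}\ge(\mu/b_j)^4.$$
So one iteration multiplies $\log(b_j/\mu)$ by at most $5$.

Each vertex has the same $\mu$ as an iterate. If (13) holds for $j$ and $j+1$, then $\log(b_j/\mu)$ grows from at most $10$ at $z_j$ to at least $\ell$ at $z_{j+1}$. This takes at least $\log_5(\ell/10)$ iterations. There are at least $\nu-3$ such pairs, and by (13) their ranges of $\mu$ do not overlap. The total number of iterations is at least
$$(\nu-3)\log_5(25L/N)=\Omega(F_N(L)).\qquad∎$$
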